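# A Square-Root Law for Complement Submodular Information: Tight Bounds for Pairwise Independent Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Complement Submodular Information (CSI) scores a split of a data set $V$ by $g(A)=f(A)+f(V\setminus A)-f(V)$, where $f$ is submodular. Splits are often drawn by hashing, without looking at the data. We determine how much CSI can be gained by optimizing instead.

Let $n=|V|$, let $1\le k\le n/2$ be the budget, and select each item with probability $p=k/n$, pairwise independently. Over all normalized monotone submodular $f$ and all such distributions, the worst ratio of the expected CSI to the optimum under budget $k$ is
$$\Theta\left(p\sqrt{\frac{\log(1/p)}{\log n}}\right).$$
The same order holds under $r$-wise independence for every fixed $r\ge2$. For $p=1/2$ we also construct $r$-wise independent splits with ratio $O(\sqrt{\log r/\log n})$, so independence of order $n^{o(1)}$ does not guarantee a constant ratio.

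The guarantee comes from an inequality that is tight up to a constant: if every pair of items is separated by at least $D$ splits in a list, then their CSI values sum to at least $\sqrt D$ times the optimum. The logarithmic loss does not occur for the concrete objectives proposed with CSI. The ratio is at least $2p(1-p)$ for the coverage, cut and feature objectives with nonnegative parameters. It is at least a third of this for LogDet with any positive definite kernel.

## 1 Introduction

Submodular functions are a standard way to measure how well a subset represents a data set. When data is divided into a training part and a test part, both parts matter. Iyer [10] proposed scoring such a division by its Complement Submodular Information,
$$g(A)=I_f(A;V\setminus A)=f(A)+f(V\setminus A)-f(V).$$
He derived this objective for several standard functions, analyzed greedy maximization under curvature assumptions, and reported gains over random and stratified selection.

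This raises the question of how large the gain in the objective can be. If items are selected independently with probability $p$, a lemma of Feige, Mirrokni and Vondrák [9] gives at least a $2p(1-p)$ fraction of the optimum in expectation. An optimized split is then at most twice as good as a fair random one. Reproducible splits, however, are often defined by a hash function, and standard hash families guarantee only limited independence. Pairwise independence suffices for graph cuts, but a general CSI objective depends on interactions of every order.

We determine the worst case under pairwise independence, up to an absolute constant, for every budget. For balanced splits, optimization can gain a factor of order $\sqrt{\log n}$ and no more. For the objectives listed in [10], it can gain a factor of at most $2$, or $6$ in the case of LogDet.

The closest earlier work concerns fixed lists of sets. Razborov's theorem on submodular complexity measures [13] implies that $\max g=O(T\max_t g(A_t))$ whenever $A_1,\dots,A_T$ separate all pairs. This is essentially the case $D=1$ of our inequality, and it yields a ratio $\Omega(1/\log n)$ for balanced pairwise independent splits. Chekuri, Ueltzen and Vondrák [5] study *universal families*, which contain an approximate maximizer of every nonnegative submodular function, and construct such families of size $n^{o(1)}$. Adamczyk, Ueltzen and Vondrák [1] reach ratio $1/4-\varepsilon$ with a specially constructed family of polynomial size. Our guarantee holds for every distribution with the right pair probabilities. It also gives ratio $\Omega(1/\sqrt{\log n})$ with only $O(\log n)$ sets.

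Our tools are classical. The comparison lemma uses Gaussian interpolation, as in the inequalities of Slepian [14] and Sudakov–Fernique [4] and in the supermodular ordering of normal vectors [12]. The examples use a count of middle-degree monomials in the manner of Smolensky [15]. Dughmi, Kalayci and Patel [8] earlier used matroids over finite fields to show limits of pairwise independence in selection problems. For $p=1/2$ and constant $r$, our first example reduces to the binary Reed–Muller code. That case is close to the subject of [5], and we claim no priority for it.

Our contributions are the following.

- We prove a square-root inequality for all CSI objectives (Theorem 1) and derive a guarantee for every pairwise independent selection (Theorem 3).
- We construct examples that match this guarantee at every budget, and balanced examples that defeat independence of any order $n^{o(1)}$ (Theorem 4). They can have arbitrarily small curvature.
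- We show that the instantiations in [10], including LogDet, have no logarithmic loss (Theorem 2).

## 2 Preliminaries

Let $|V|=n\ge2$, and let $f:2^V\to\mathbb R$ be submodular with $f(\emptyset)=0$. Our guarantees do not need monotonicity, and all our examples are monotone. The CSI objective $g$ is nonnegative, submodular and symmetric under complementation, with $g(\emptyset)=g(V)=0$. In particular, it is subadditive. We write
$$\mathrm{OPT}_k=\max_{|O|\le k}g(O),\qquad \mathrm{OPT}=\max_{O\subseteq V}g(O).$$
By symmetry, $\mathrm{OPT}=\mathrm{OPT}_{\lfloor n/2\rfloor}$. Logarithms are natural unless a base is shown.

The *Lovász extension* of $g$ is
$$\hat g(w)=\int_{-\infty}^{\infty}g(\{e:w_e>s\})\,ds,\qquad w\in\mathbb R^V.$$
It is convex, positively homogeneous and piecewise linear [11], hence subadditive and Lipschitz. For real $c$, the formula directly gives
$$\hat g(c\mathbf 1_A)=|c|\,g(A),\qquad \hat g(w+c\mathbf 1_V)=\hat g(w),\qquad \hat g(u\vee v)+\hat g(u\wedge v)\le\hat g(u)+\hat g(v).\tag{1}$$
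Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

## 3 The Square-Root Law

### 3.1 Definition

A set *separates* two items if it contains exactly one of them.

**Definition 1.** A random set $A\subseteq V$ is a *$p$-design* if $\Pr[e\in A]=p$ and $\Pr[e,e'\in A]\le p^2$ for all distinct $e,e'$. It is *$r$-wise independent* if any $r$ or fewer of the events $\{e\in A\}$ are mutually independent.

This covers pairwise independent hashing, a uniform subset of size $pn$, and stratified sampling of a $p$ fraction of each class. A $p$-design separates each pair with probability at least $2p(1-p)$.

### 3.2 Properties

**Theorem 1.** *Let $O,A_1,\dots,A_T\subseteq V$ and $D\ge0$. Suppose that every pair $e\in O$, $e'\notin O$ is separated by at least $D$ of the sets $A_t$. Then every CSI objective satisfies*
$$\sum_{t=1}^T g(A_t)\ \ge\ \sqrt D\; g(O).$$

When $f$ is entropy, this is a counterpart of Shearer's inequality [7] for mutual information across bipartitions. For graph cuts it holds with $D$ in place of $\sqrt D$. Theorem 4(c) shows that the square root is necessary in general.

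**Corollary 1.** *Let $T=\lceil8\log n\rceil$. There are sets $A_1,\dots,A_T$, depending only on $n$, such that $\max_t g(A_t)\ge \mathrm{OPT}/(2\sqrt T)$ for every CSI objective. For every nonnegative submodular $h$, one of these sets or their complements has value at least $\max h/(4\sqrt T)$.*

Fewer than $\log_2n$ sets give no positive ratio, because they leave some pair unseparated and $g$ may be the cut function of that pair.

## 4 Bounds for the Standard Instantiations

Table 1 lists the objectives of [10]. We assume that similarities, features and the parameters $\alpha,\lambda$ are nonnegative, that $\pi_{ij}\in[0,1]$, and that $\psi$ is concave with $\psi(0)=0$. For LogDet we assume only that $S$ is real, symmetric and positive definite.

| Objective | Underlying function $f(A)$ | Constant $c$ |
|---|---|---|
| FLCI | $\sum_i\max_{j\in A}s_{ij}$ | $1$ |
| GCCI | $\sum_{i\in V,j\in A}s_{ij}-\lambda\sum_{i,j\in A}s_{ij}$ | $1$ |
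| PSCCI and Set Cover | $\sum_i\big(1-\prod_{j\in A}(1-\pi_{ij})\big)$ | $1$ |
| SCCI | $\sum_i\min\{\alpha,\sum_{j\in A}s_{ij}\}$ | $1$ |
| FBCI | $\sum_\ell\psi\big(\sum_{j\in A}x_{j\ell}\big)$ | $1$ |
| LogDetCI | $\log\det S_A$ | $1/3$ |

*Table 1: The instantiations and their constants in Theorem 2.*

Each of these objectives lies above the cut function of a graph with large total weight.

**Theorem 2.** *For each objective in Table 1, there are weights $w_{ee'}\ge0$ on unordered pairs such that*
$$g(A)\ge\sum_{e\in A,\,e'\notin A}w_{ee'}\ \text{ for all }A,\qquad\sum_{\{e,e'\}}w_{ee'}\ge c\cdot\mathrm{OPT}.\tag{2}$$
*Consequently, every $p$-design satisfies $\mathbb E\,g(A)\ge 2c\,p(1-p)\,\mathrm{OPT}$.*

A single edge under independent sampling shows that $2p(1-p)$ cannot be improved. We do not claim that $1/3$ is sharp. The LogDet bound is independent of both the dimension and the condition number of $S$.

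## 5 Tight Bounds for General Objectives

### 5.1 A Guarantee for Every Design

**Theorem 3.** *Let $1/n\le p\le1/2$. For every CSI objective and every $p$-design,*
$$\mathbb E\,g(A)\ \ge\ \frac p{100}\sqrt{\frac{\log(1/p)}{\log n}}\;\mathrm{OPT}.$$

The proof applies Theorem 1 to about $\log n/(p\log(1/p))$ samples from the design. For small $p$, this is too few to cover every item. We therefore discard poorly covered items from the optimal set, which costs at most half its value in expectation.

### 5.2 Matching Examples

Let $Q\ge2$ be a power of two and let $d$ be odd. Put $X=\mathbb F_Q^d$ and $M=Q^d$. Let $U_s$ be the space of functions $X\to\mathbb F_Q$ given by polynomials of total degree at most $s$, with $U_s=\{0\}$ for $s<0$. Define
$$\rho=\frac{d(Q-1)-1}2,\qquad f(A)=\dim\{u|_A:u\in U_\rho\}.\tag{3}$$
This is the rank function of a Reed–Muller matroid. It is also the entropy, in base $Q$, of the values on $A$ of a uniformly random element of $U_\rho$.

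**Proposition 1.** *The CSI objective of (3) has the following properties.*

1. *Some set $O$ of size $M/2$ has $g(O)=M/2$.*
2. *If $B_1,\dots,B_K$ partition $X$, with empty parts allowed, and every indicator $\mathbf 1_{B_i}$ lies in $U_\Delta$, then*
$$\sum_{i=1}^K g(B_i)\le\frac{4\Delta M}{Q\sqrt d}.$$

Thus a split defined by low-degree polynomials carries little complement information. Such splits can nevertheless be highly independent.

**Theorem 4.** *In each statement below, $f$ is a matroid rank function whose CSI objective is not identically zero.*

*(a) Let $1\le k\le n/2$, $p=k/n$ and $r\ge2$. There are a function $f$ on $n$ items and an $r$-wise independent $p$-design with*
$$\mathbb E\,g(A)\le64\,(r-1)\,p\sqrt{\frac{\log(1/p)}{\log n}}\;\mathrm{OPT}_k.$$

*(b) Let $2\le r\le n$. There are a function $f$ on $n$ items and an $r$-wise independent $\frac12$-design such that every set $A$ in its support satisfies*
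$$g(A)\le10\sqrt{\frac{\log r}{\log n}}\;\mathrm{OPT}.$$

*(c) For every integer $D\ge1$, there are a ground set, a function $f$, and sets $A_1,\dots,A_T$ that separate every pair at least $D$ times, with $\sum_tg(A_t)\le16\sqrt D\;\mathrm{OPT}$.*

Since $\mathrm{OPT}\ge\mathrm{OPT}_k$, Theorems 3 and 4(a) together give the order stated in the abstract.

A curvature assumption does not exclude these examples. Replacing $f(A)$ by $f(A)+\mu|A|$ with $\mu>0$ leaves $g$ unchanged. It makes the total curvature $1-\min_e\big(f(V)-f(V\setminus\{e\})\big)/f(\{e\})$ at most $1/(1+\mu)$.

All proofs are in Appendix A.

## 6 Conclusion

Against pairwise independent selection at rate $p=k/n\le1/2$, the largest factor that CSI optimization can gain is of order $p^{-1}\sqrt{\log n/\log(1/p)}$. For the objectives in Table 1 it is $O(1/p)$. These bounds concern the value of the objective and say nothing about downstream accuracy.

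Two questions are not settled here. When $r$ grows with $n$, our bounds for balanced splits differ by a factor of order $\sqrt{\log r}$. We also do not know whether a more carefully chosen list of $O(\log n)$ sets can beat the order of Corollary 1.

## References

[1] M. Adamczyk, R. Ueltzen, J. Vondrák. Optimal universal sets for submodular functions. arXiv:2611.23637, 2026.

[2] P. Bloomfield, G. S. Watson. The inefficiency of least squares. *Biometrika* 62, 1975.

[3] N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 2014.

[4] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv preprint, 2005.

[5] C. Chekuri, R. Ueltzen, J. Vondrák. Universal set families for maximization of nonnegative submodular and XOS functions. arXiv:2609.19528, 2026.

[6] M. Knott. On the minimum efficiency of least squares. *Biometrika* 62, 1975.

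[7] F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A* 43, 1986.

[8] S. Dughmi, Y. H. Kalayci, N. Patel. Limitations of stochastic selection with pairwise independent priors. arXiv:2310.05240, 2023.

[9] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40, 2011.

[10] R. Iyer. Complement submodular information measures for balanced and robust data selection. arXiv:2605.24779, 2026.

[11] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[12] A. Müller. Stochastic ordering of multivariate normal distributions. *Ann. Inst. Statist. Math.* 53, 2001.

[13] A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, Cambridge University Press, 1992.

[14] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 1962.

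[15] R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $Y,Y'$ be centered Gaussian vectors in $\mathbb R^V$ with $\mathbb E(Y_e-Y_{e'})^2\le\mathbb E(Y'_e-Y'_{e'})^2$ for all $e,e'$. Then $\mathbb E\,\hat g(Y)\le\mathbb E\,\hat g(Y')$.*

*Proof.* For $\eta>0$, put $\Lambda(w)=\mathbb E\,\hat g(w+\eta Z)$, where $Z$ is a standard Gaussian vector. Since $\hat g$ is Lipschitz, $\Lambda$ is smooth with bounded first and second derivatives, and $\Lambda\to\hat g$ uniformly as $\eta\to0$.

The last two properties in (1) pass to $\Lambda$. Hence every row of its Hessian sums to zero, and $\partial_e\partial_{e'}\Lambda\le0$ for $e\ne e'$.

Take $Y$ and $Y'$ independent. Put $W_s=\sqrt{1-s}\,Y+\sqrt s\,Y'$ and $C=\operatorname{Cov}Y'-\operatorname{Cov}Y$. For $0<s<1$, Gaussian integration by parts and the zero row sums give
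$$\begin{aligned}
\frac d{ds}\mathbb E\,\Lambda(W_s)&=\frac12\sum_{e,e'}C_{ee'}\,\mathbb E\,\partial_e\partial_{e'}\Lambda(W_s)\\
&=\frac12\sum_{\{e,e'\}}(C_{ee}+C_{e'e'}-2C_{ee'})\,\mathbb E\big[-\partial_e\partial_{e'}\Lambda(W_s)\big].
\end{aligned}$$
The last sum is over unordered pairs of distinct items, and both factors in each term are nonnegative. Integrate over $s$ and let $\eta\to0$. ∎

Let $\xi_0,\dots,\xi_T$ be independent standard Gaussians, and set
$$Y=\sqrt D\,\xi_0\mathbf 1_O,\qquad Y'=\sum_{t=1}^T\xi_t\mathbf 1_{A_t}.$$
Then $\mathbb E(Y_e-Y_{e'})^2$ equals $D$ if $O$ separates the pair, and zero otherwise. The quantity $\mathbb E(Y'_e-Y'_{e'})^2$ counts the sets $A_t$ that separate the pair. Lemma 1, subadditivity of $\hat g$, and (1) give
$$\sqrt D\,g(O)\,\mathbb E|\xi_0|=\mathbb E\,\hat g(Y)\le\mathbb E\,\hat g(Y')\le\sum_{t=1}^Tg(A_t)\,\mathbb E|\xi_t|.$$
Divide by $\mathbb E|\xi_0|$. ∎

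### A.2 Proof of Corollary 1

By Hoeffding's inequality, at most an $e^{-T/8}\le1/n$ fraction of $\{0,1\}^T$ lies at distance less than $T/4$ from a given word. We can therefore greedily assign to the $n$ items words at pairwise distance at least $T/4$. Let $A_t$ consist of the items whose $t$-th bit is $1$. Theorem 1 gives $\sum_tg(A_t)\ge\frac12\sqrt T\,\mathrm{OPT}$, which proves the first claim.

For the second, take $f=h-h(\emptyset)$ and let $O$ maximize $h$. Put $b=h(\emptyset)+h(V)\ge0$ and $\gamma=1/(2\sqrt T)\le1$. For some $t$,
$$h(A_t)+h(V\setminus A_t)=g(A_t)+b\ge\gamma\,(h(O)-b)+b\ge\gamma\,h(O).$$
One of the two terms on the left is at least $\gamma h(O)/2$. ∎

### A.3 Proof of Theorem 2: Coverage, Cut and Feature Objectives

The claim about designs follows from (2), since each pair is separated with probability at least $2p(1-p)$. Property (2) is preserved under nonnegative combinations of objectives, because the optimum of a sum is at most the sum of the optima.

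First let $f(A)=\min\{x(A),\alpha\}$, where $x(A)=\sum_{e\in A}x_e$ and $x\ge0$. As observed in [10],
$$g(A)=\min\{x(A),\,x(V\setminus A),\,\beta\},\qquad\beta=\min\{\alpha,(x(V)-\alpha)_+\}.$$
We may assume $\mathrm{OPT}>0$. Let $O$ be optimal, and give each pair $e\in O$, $e'\notin O$ the weight
$$w_{ee'}=\mathrm{OPT}\cdot\frac{x_ex_{e'}}{x(O)\,x(V\setminus O)}.$$
Give all other pairs weight zero. The total weight is $\mathrm{OPT}$.

For any $A$, put $a=x(A\cap O)/x(O)$ and $b=x(A\setminus O)/x(V\setminus O)$. Each of $x(O)$, $x(V\setminus O)$ and $\beta$ is at least $\mathrm{OPT}$, so
$$g(A)\ge\mathrm{OPT}\cdot\min\{a+b,\,2-a-b,\,1\}\ge\mathrm{OPT}\cdot\big(a(1-b)+b(1-a)\big).$$
The right side is the weight of the cut defined by $A$. This proves (2) with $c=1$ for such $f$.

The five objectives are now handled as follows.

- Saturated Coverage is a sum of such functions.
- For Facility Location, $\max_{j\in A}s_{ij}=\int_0^\infty\min\{|A\cap\{j:s_{ij}>t\}|,1\}\,dt$.
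- Each term of Probabilistic Set Cover equals $\mathbb E\min\{|A\cap J|,1\}$, where $J$ contains each $j$ independently with probability $\pi_{ij}$.
- On the finitely many relevant arguments, $\psi(y)$ equals a linear function plus a nonnegative combination of functions $\min\{y,\alpha\}$. The linear part cancels in $g$.
- GCCI is itself a cut function with nonnegative weights, whose total is at least $\mathrm{OPT}$. ∎

### A.4 Proof of Theorem 2: LogDetCI

Write $B=V\setminus A$. Jacobi's identity $\det(S^{-1})_A=\det S_B/\det S$ gives
$$g(A)=\log\det S_A+\log\det(S^{-1})_A.\tag{4}$$
So $g$ is unchanged when $S$ is inverted. It is also unchanged when $S$ is multiplied on both sides by the same positive diagonal matrix.

**Step 1: Scaling.** For $y\in\mathbb R^V$, let $S(y)$ have entries $\exp(y_e+y_{e'})S_{ee'}$, and put $\varphi(y)=\operatorname{tr}[(\log S(y))^2]$. Each diagonal entry of $S(y)$ lies between its extreme eigenvalues, so $\varphi(y)\ge(2y_e+\log S_{ee})^2$ for every $e$. Hence $\varphi$ attains its minimum.

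With $E_e$ the projection onto coordinate $e$,
$$\partial_e\varphi=\operatorname{tr}\big[2S(y)^{-1}\log S(y)\,\big(E_eS(y)+S(y)E_e\big)\big]=4(\log S(y))_{ee}.$$
Passing to the minimizer, we may assume that $(\log S)_{ee}=0$ for all $e$.

**Step 2: The graph.** For $t>0$, let $R=R(t)=t(S+tI)^{-1}$, so that $0\prec R\prec I$. For $e\ne e'$, define
$$w_{ee'}=4\int_0^\infty R_{ee'}^2\,\frac{dt}t.$$
Let $A$ and $B$ be nonempty. Applying $\int_0^\infty\big(\frac1{a+t}-\frac1{b+t}\big)dt=\log(b/a)$ to eigenvalues gives
$$g(A)=\int_0^\infty\Big[\operatorname{tr}(S+tI)^{-1}-\operatorname{tr}(S_A+tI)^{-1}-\operatorname{tr}(S_B+tI)^{-1}\Big]dt.$$
The Schur complement formula gives $t(S_A+tI)^{-1}=R_A-R_{AB}(R_B)^{-1}R_{BA}$, and likewise for $B$. Therefore
$$g(A)=\int_0^\infty\Big[\operatorname{tr}\big(R_{AB}(R_B)^{-1}R_{BA}\big)+\operatorname{tr}\big(R_{BA}(R_A)^{-1}R_{AB}\big)\Big]\frac{dt}t.$$

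Replacing $(S,t)$ by $(S^{-1},1/t)$ replaces $R$ by $I-R$ and preserves $g$. So the identity also holds with $I-R_A$ and $I-R_B$ in place of $R_A$ and $R_B$. Average the two identities, and use $\frac12\big(\frac1x+\frac1{1-x}\big)\ge2$ for $0<x<1$. This yields
$$g(A)\ge4\int_0^\infty\|R_{AB}\|_F^2\,\frac{dt}t=\sum_{e\in A,\,e'\in B}w_{ee'}.$$

**Step 3: The total weight.** Let $h_1\ge\dots\ge h_n$ be the eigenvalues of $\log S$, with orthonormal eigenvectors $v_i$. Fix $e$, and let $H,H'$ be independent, each taking the value $h_i$ with probability $v_i(e)^2$. By Step 1, both have mean zero. Moreover,
$$2\sum_{e'\ne e}R_{ee'}^2=2\big((R^2)_{ee}-R_{ee}^2\big)=\mathbb E\Big(\frac t{\exp H+t}-\frac t{\exp H'+t}\Big)^2.$$
For $a,b>0$, partial fractions give
$$\int_0^\infty\Big(\frac t{a+t}-\frac t{b+t}\Big)^2\frac{dt}t=\theta\Big(\log\frac ab\Big),\qquad\theta(u)=u\coth(u/2)-2,\quad\theta(0)=0.$$

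We claim that $\theta(u)\ge\frac13\log\cosh u$. Both sides are even and vanish at zero. For $u>0$ we have $\theta'(u)=(\sinh u-u)/(\cosh u-1)$, so $\theta'(u)\ge\frac13\tanh u$ is equivalent to $2\sinh u+\tanh u\ge3u$. This holds because $2\cosh u+\cosh^{-2}u\ge3$ by the AM–GM inequality.

The claim and Jensen's inequality in $H'$ give
$$\frac12\sum_{e'\ne e}w_{ee'}=\mathbb E\,\theta(H-H')\ge\frac13\,\mathbb E\log\cosh(H-H')\ge\frac13\,\mathbb E\log\cosh H.$$
Summing over $e$ shows that the total weight is at least $\frac13\sum_i\log\cosh h_i$.

**Step 4: The optimum.** We use the Bloomfield–Watson–Knott inequality [2, 6]. Let $S\succ0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $P$ be an $n\times m$ matrix with orthonormal columns, where $2m\le n$. Then
$$\det(P^\top SP)\det(P^\top S^{-1}P)\le\prod_{i=1}^m\frac{(\lambda_i+\lambda_{n+1-i})^2}{4\lambda_i\lambda_{n+1-i}}.$$
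Choose an optimal $O$ with $m=|O|\le n/2$, and let $P$ select its coordinates. The function $\log\cosh$ is even, convex and nonnegative, so (4) gives
$$\mathrm{OPT}\le\sum_{i=1}^m2\log\cosh\frac{h_i-h_{n+1-i}}2\le\sum_{i=1}^n\log\cosh h_i.$$
Together with Steps 2 and 3, this proves (2) with $c=1/3$. ∎

### A.5 Proof of Theorem 3

Put $L=\log n/\log(1/p)\ge1$, $T=\lceil256L/p\rceil$ and $m=Tp$. Then $256L\le m\le257L$. Draw independent copies $A_1,\dots,A_T$ of the design. Let $N_e$ count the copies containing $e$, and let $N_{ee'}$ count those containing both $e$ and $e'$. Call $e$ *good* if
$$N_e\ge\tfrac78m\qquad\text{and}\qquad N_{ee'}\le\tfrac34m\ \text{ for all }e'\ne e.$$
A good item is separated from every other item by at least $m/8$ copies.

Chebyshev's inequality gives $\Pr[N_e<7m/8]\le64/m\le1/4$. Since $\Pr[e,e'\in A]\le p^2$,
$$\mathbb E\,p^{-N_{ee'}/2}\le\big(1+p^2(p^{-1/2}-1)\big)^T\le\exp\big(m(\sqrt p-p)\big).$$
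Also $\sqrt p\,(1-\sqrt p)\le\frac1{\sqrt2}\cdot\frac12\log(1/p)$. Markov's inequality therefore gives
$$\Pr[N_{ee'}>3m/4]\le p^{\,m(3/8-1/\sqrt8)}\le p^{\,m/50}\le p^{5L}=n^{-5}.$$
So each item is good with probability at least $3/4-n^{-4}\ge1/2$.

Let $O$ attain $\mathrm{OPT}$, and let $O'$ be its set of good items. The vector $x=\mathbb E\,\mathbf 1_{O'}$ vanishes outside $O$ and is at least $1/2$ on $O$. As in the sampling lemma of [3], convexity and nonnegativity give
$$\mathbb E\,g(O')\ge\hat g(x)\ge\int_0^{1/2}g(\{e:x_e>s\})\,ds=\tfrac12\mathrm{OPT}.$$
For every outcome, Theorem 1 applies to $O'$ with $D=m/8$. Taking expectations,
$$\mathbb E\,g(A)\ge\frac{\sqrt{m/8}}{2T}\,\mathrm{OPT}=\frac{p}{2\sqrt{8m}}\,\mathrm{OPT}\ge\frac p{100\sqrt L}\,\mathrm{OPT}.\qquad∎$$

### A.6 Proof of Proposition 1

The monomials with exponent vector $a\in\{0,\dots,Q-1\}^d$ and $\sum_ia_i\le s$ form a basis of $U_s$. The map $a_i\mapsto Q-1-a_i$ exchanges the vectors of sum at most $\rho$ with the remaining ones. Hence $f(X)=\dim U_\rho=M/2$.

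**Part 1.** Enumerate $\mathbb F_Q$ as $\omega_0,\dots,\omega_{Q-1}$, and let
$$O=\Big\{(\omega_{b_1},\dots,\omega_{b_d}):\sum_ib_i\le\rho\Big\}.$$
For $\sum_ia_i\le\rho$, the polynomial $\prod_i\prod_{j<a_i}(z_i-\omega_j)$ belongs to $U_\rho$. It is nonzero at the point indexed by $b$ exactly when $b\ge a$ coordinatewise. In lexicographic order, the evaluation matrix of these polynomials on $O$ is therefore triangular with nonzero diagonal. So $f(O)=|O|=M/2$.

The set $X\setminus O$ has the same form for the reversed enumeration, so $f(X\setminus O)=M/2$. Thus $g(O)=M/2$.

**Part 2.** Let $U_\rho[B]$ be the subspace of $U_\rho$ consisting of functions that vanish outside $B$. Rank–nullity gives $f(X)-f(X\setminus B)=\dim U_\rho[B]$, so
$$g(B)=\dim(\mathbf 1_BU_\rho)-\dim U_\rho[B].$$
The spaces $\mathbf 1_{B_i}U_\rho$ have disjoint supports and lie in $U_{\rho+\Delta}$. Every $u\in U_{\rho-\Delta}$ is the sum of the functions $\mathbf 1_{B_i}u\in U_\rho[B_i]$. Hence
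$$\sum_ig(B_i)\le\dim U_{\rho+\Delta}-\dim U_{\rho-\Delta}.$$

The right side counts the basis monomials of $2\Delta$ consecutive degrees. It remains to show that at most $2M/(Q\sqrt d)$ of them have any given degree $s$.

Choose $a$ uniformly and write $a_i=(Q/2)\epsilon_i+u_i$, with $\epsilon_i\in\{0,1\}$ and $0\le u_i<Q/2$. All these variables are independent and uniform. The event $\sum_ia_i=s$ requires $\sum_iu_i\equiv s\pmod{Q/2}$, which has probability $2/Q$. Given the $u_i$, it also prescribes $\sum_i\epsilon_i$, which has probability at most $\binom d{\lfloor d/2\rfloor}2^{-d}\le1/\sqrt d$. ∎

### A.7 Proof of Theorem 4

When $M\le n$, we embed $X$ in $V$ and let $f$ ignore the other items. The design selects those items independently with probability $p$. This affects neither $g$ nor the order of independence.

**Part (a).** Let $L=\log n/\log(1/p)$. If $L<3$, take $f(A)=\min\{|A\cap\{e,e'\}|,1\}$ for two fixed items, and sample independently. Then $\mathrm{OPT}_k=1$ and $\mathbb E\,g(A)\le2p\le4p/\sqrt L$.

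Now let $L\ge3$. Choose the power of two $Q$ with $1/p\le Q<2/p$, and let $d$ be the largest odd integer at most $(L-1)/2$. Then $L<2d+5\le7d$. Since $Q\le p^{-2}$, we have $M\le p^{-(L-1)}=k$. Proposition 1 gives $\mathrm{OPT}_k\ge M/2$.

Let $P_1,P_2,\dots$ be independent uniform elements of $U_{r-1}$. Among any $r$ or fewer distinct points, a product of at most $r-1$ affine functions can be chosen to vanish at all but one prescribed point. Evaluation at these points is therefore surjective, so the values of each $P_i$ are uniform and $r$-wise independent.

Label the field elements by the digits $0,\dots,Q-1$, and write $p=\sum_{i\ge1}c_iQ^{-i}$ in base $Q$. Select $z\in X$ when $(P_1(z),P_2(z),\dots)$ strictly precedes $(c_1,c_2,\dots)$ lexicographically. This is an $r$-wise independent $p$-design.

For $\beta\in\mathbb F_Q^i$, call $\{z:P_l(z)=\beta_l\text{ for all }l\le i\}$ a *cell of level $i$*. Its indicator is
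$$\prod_{l\le i}\big(1-(P_l-\beta_l)^{Q-1}\big)\in U_{i(r-1)(Q-1)}.$$
The $Q^i$ cells of level $i$ partition $X$. They are identically distributed, because adding a constant to $P_l$ preserves its distribution. By Proposition 1, each has expected value under $g$ at most $4i(r-1)MQ^{-i}/\sqrt d$.

The selected subset of $X$ is the disjoint union, over $i\ge1$, of the $c_i$ cells indexed by $(c_1,\dots,c_{i-1},c)$ with $c<c_i$. Only finitely many are nonempty, so subadditivity gives
$$\mathbb E\,g(A)\le\frac{4(r-1)M}{\sqrt d}\sum_{i\ge1}i\,c_iQ^{-i}.$$
Finally,
$$\sum_{i\ge1}i\,c_iQ^{-i}=\sum_{l\ge1}\sum_{i\ge l}c_iQ^{-i}\le p+\sum_{l\ge2}Q^{1-l}\le p+\frac2Q\le3p.$$
Using $M\le2\,\mathrm{OPT}_k$ and $d\ge L/7$ gives the bound with constant $24\sqrt7<64$.

**Part (b).** Let $L=\log n/\log r$. If $L<2$, the claimed factor exceeds $1$, and the two-item example above suffices. Otherwise choose the power of two $Q$ with $r\le Q<2r$, and let $d$ be the largest odd integer at most $L/2$. Then $M\le r^{2d}\le n$ and $L<2d+4\le6d$.

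Choose each affine hyperplane of $X$ independently with probability $1/2$. Select the points that lie in an odd number of chosen hyperplanes.

To check independence, take distinct points $z_1,\dots,z_r$ of $X$, noting that $M\ge r$, and fix $i$. A uniform linear form $\ell$ satisfies $\ell(z_j)=\ell(z_i)$ for some $j\ne i$ with probability at most $(r-1)/Q<1$. So some hyperplane contains $z_i$ and none of the other points. The $\mathbb F_2$-linear map from the hyperplane choices to the $r$ membership bits is therefore surjective. Hence these bits are independent and uniform.

The hyperplane $\{\ell=\beta\}$ has indicator $1-(\ell-\beta)^{Q-1}\in U_{Q-1}$. Since $\mathbb F_Q$ has characteristic two, the indicator of $A\cap X$ is the sum of the chosen indicators. It lies in $U_{Q-1}$, and so does the indicator of $X\setminus A$. Proposition 1 gives $2g(A)\le4M/\sqrt d$. Thus, for every outcome,
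$$g(A)\le\frac4{\sqrt d}\,\mathrm{OPT}\le\frac{10}{\sqrt L}\,\mathrm{OPT}.$$

**Part (c).** Take $Q=2$ and $V=X$, with $d$ the largest odd integer at most $D$. Then $d\le D\le2d$. Draw $T=8d$ independent uniform linear forms $\ell_t$.

For a fixed $z\ne0$, Hoeffding's inequality bounds the probability that fewer than $2d$ forms have $\ell_t(z)=1$ by $e^{-d}$. Since $2^de^{-d}<1$, some choice of forms avoids this event for all $z\ne0$. The sets $A_t=\{z:\ell_t(z)=1\}$ then separate every pair at least $2d\ge D$ times.

Proposition 1 with $\Delta=1$ gives $g(A_t)\le M/\sqrt d\le2\,\mathrm{OPT}/\sqrt d$. Therefore
$$\sum_{t=1}^Tg(A_t)\le16\sqrt d\;\mathrm{OPT}\le16\sqrt D\;\mathrm{OPT}.\qquad∎$$
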